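# BadLS: The complexity of optimal data poisoning for least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational complexity of optimal poisoning attacks on least-squares and ridge regression. An attacker inserts $k$ examples that pass a convex filter, in order to move one prediction (a targeted attack) or to maximize validation error (an indiscriminate attack). For every filter symmetric about the origin, we prove that the reachable models form a convex set described by one inequality, and that $k$ copies of a single example reach each of them. The optimal targeted attack is then a convex program, and the optimal indiscriminate attack has an $O(\log m)$-approximation for a filter with $m$ quadratic constraints. For any convex filter with a fixed number of quadratic constraints, both attacks can be optimized globally in polynomial time. On boxes, the indiscriminate attack is NP-hard to approximate within any constant. On the standard unit box with an intercept, even the targeted attack is NP-hard with two examples.

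## 1 Introduction

Least-squares regression is easy to poison. A small number of crafted training examples can change its predictions substantially [3, 4, 5]. The strongest attack solves a bilevel program: the attacker picks examples from a feasible set, and the learner then minimizes its risk on the enlarged dataset [2, 3, 5]. Defenders need the value of the same program, because it is the best possible robustness certificate.

Little is known about solving this program globally. Most methods find local optima or run a search with no polynomial bound. The problem is usually called intractable on the grounds that general bilevel programs are hard [7]. Li, Lai and Cui [8] solved the case of one inserted example, one attacked coefficient and a Euclidean ball. We know of no polynomial-time algorithm for a general budget, and of no hardness proof for insertion attacks on least squares. This leaves a basic question open:

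> *When can the optimal poisoning attack on linear regression be computed in polynomial time?*

We answer it for the usual families of filters (Table 1).

| Filter | Targeted attack | Indiscriminate attack |
|---|---|---|
| Fixed number of convex quadratic constraints, intercept allowed | Polynomial time (Thm 7) | Polynomial time (Thm 7) |
| Centered, $m$ constraints, such as $[-1,1]^{d+1}$ | One convex program (Thm 6) | $O(\log m)$-approximable (Thm 8); NP-hard within any constant (Thm 9) |
| Unit box with intercept, the model of [5] | Polynomial for $k=1$; NP-hard for $k=2$ (Thm 6) | NP-hard within any constant for $k=1$ (Thm 9) |

*Table 1: The complexity of optimal poisoning.*

Our starting point is the BadGD framework of Wang and Cheng [1]. They fix a checkpoint $w$ and compute exactly how one inserted example, called a *trigger*, distorts the risk and the gradient there. They then seek to maximize each distortion separately. We evaluate both distortions at the model where training ends, and ask which pairs can occur together. For a symmetric filter, the only restriction is that the squared gradient distortion is at most $k$ times the risk distortion. For the square loss, this restriction is convex.

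Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the reachable models, and Section 5 derives the algorithms and hardness results. Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Works

**Optimal poisoning.** Biggio et al. [2] posed the bilevel problem for support vector machines, and [3, 4, 5] attacked regression by gradient ascent. Later work applies nonlinear solvers to the optimality conditions [9, 10]. For a quadratic objective and one example in a ball, Li et al. [8] use the Lasserre hierarchy without a bound on the level. Theorem 7 solves that problem in polynomial time for every budget.

Recent global methods use mixed-integer programming [11] or, for logistic regression, spatial branch-and-bound [12]. Costa et al. [12] also change variables to make stationarity affine, but bilinear terms remain in their formulation. Exact results for regression on ranks [14] and for deleting examples [15] concern different problems.

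**Certificates and concentrated attacks.** Steinhardt et al. [6] bound the damage by a minimax relaxation, and Suya et al. [13] bound the number of examples needed to reach a given model. Section 4.1 gives exact counterparts for least squares. Koh et al. [7] show that two distinct points, with fractional multiplicities, suffice to attack binary support vector machines and logistic regression. Merging poisoned points while preserving their total gradient is their idea, and we use it in Theorem 2 and Lemma 5. Our additions are integer multiplicities and the convex description of the reachable set. The feasible ellipsoid of Chamberlain and Leamer [16] is the limit of this description with unbounded features and zero labels.

**Quadratic maximization.** Our rounding step is that of Nemirovski, Roos and Terlaky [17]. Reductions from two-prover games to quadratic programs appear in [18], and Brieden [19] proved inapproximability of norm maximization over polytopes. We use the collision form of Dinur and Steurer [20].

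Besides standard convex programming and the NP-hardness of Max-Cut, we rely on two published results.

**Fact A** (Grigoriev and Pasechnik [21]). *Let $Q:\mathbb R^\nu\to\mathbb R^s$ have components of degree at most two, and let $\psi$ be a polynomial of degree $e$ in $s$ variables, all with integer coefficients. One can compute a real algebraic point in every connected component of $\{X:\psi(Q(X))=0\}$ in time $(e\nu)^{O(s)}$ times a polynomial in the coefficient length.*

A *Label Cover* instance is a right-regular bipartite multigraph with a map $\pi_e:[R]\to[R]$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The largest satisfiable fraction of edges is denoted $\mathrm{val}$. It is always at least $1/R$.

**Fact B** (PCP theorem and parallel repetition [22, 23]). *There is $c_0>0$ with the following property. For every $\ell\ge1$, a 3SAT formula of size $\nu$ can be mapped in time $\nu^{O(\ell)}$ to an instance with $R=7^\ell$. The instance has $\mathrm{val}=1$ if the formula is satisfiable, and $\mathrm{val}\le2^{-c_0\ell}$ otherwise.*

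## 3 Problem Setup

This section defines the learner, the attacker's goals and the admissible attacks.

### 3.1 Notations

An example is a vector $z=(x,y)\in\mathbb R^d\times\mathbb R$. The clean dataset $D_0$ has $n$ examples.

**Definition 1 (Poisoned model).** Fix a penalty matrix $\Lambda\succeq0$. For a multiset $P$ of triggers, the learner outputs
$$w(P)=\arg\min_w\sum_{(x,y)\in D_0\cup P}(y-\langle x,w\rangle)^2+w^\top\Lambda w .$$

We assume that $A=\Lambda+\sum_{D_0}xx^\top$ is positive definite. We write $M=A^{-1}$, $w_0=w(\emptyset)$ and $r_0(z)=y-\langle x,w_0\rangle$. The map $r_0$ is linear on $\mathbb R^{d+1}$. An intercept is a feature constrained to equal $1$.

### 3.2 Attack Objectives

The attacker knows $D_0$ and $\Lambda$, and maximizes $F(w(P))$ for one of two kinds of function $F$.

1. **Targeted attack.** $F(w)=\langle c,w\rangle$, such as a signed prediction or coefficient.
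2. **Indiscriminate attack.** $F$ is a convex quadratic, such as the mean squared error on a validation set.

### 3.3 Filters and Bad Datasets

**Definition 2 (Reachable set).** A *filter* is a nonempty compact convex set $K\subset\mathbb R^{d+1}$. An *attack* is a multiset $P$ of at most $k$ points of $K$. The *reachable set* $W_k$ consists of all models $w(P)$ produced by attacks.

We study three families of filters.

1. A **$p$-quadric filter** is given by $p$ convex quadratic or affine inequalities. A fixed $p$ covers a ball or ellipsoid with any center, combined with a label range, a residual bound and an intercept.
2. A **centered filter** is $\{z:z^\top Q_iz\le1,\ i\le m\}$, where $Q_i\succeq0$ and $\sum_iQ_i\succ0$. This includes every polytope with interior that is symmetric about the origin.
3. The **unit box** has an intercept, with the other features and the label in $[0,1]$.

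Inputs are rational and include a bound on the radius of $K$. *Solving in polynomial time* means finding an attack within $\varepsilon$ of optimal in time polynomial in the input length, $k$ and $\log(1/\varepsilon)$. Triggers may have real algebraic coordinates.

The next lemma is the $k$-trigger form of the risk and gradient identities in [1].

**Lemma 1 (Distortion identity).** *Given an attack $P=\{z_j\}$ and a weight $w$, put $r_j=y_j-\langle x_j,w\rangle$ and $u=(g,h)=\sum_jr_jz_j$. Then $w=w(P)$ if and only if $w=w_0+Mg$. In that case,*
$$\sum_jr_j^2=r_0(u)-g^\top Mg.\tag{1}$$

*Proof.* The learner's objective has gradient $2A(w-w_0)-2g$. Also $\sum_jr_j^2=h-\langle g,w\rangle$, and substituting $w=w_0+Mg$ gives (1). ∎

We call $u$ the *gradient distortion* and $\sum_jr_j^2$ the *risk distortion*. Throughout, $g$ denotes the first $d$ coordinates of $u$. The same computation shows that one trigger $z$ with a real multiplicity $\kappa\ge0$ yields
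$$w=w_0+\frac{\kappa\,r_0(z)}{1+\kappa\,x^\top Mx}\,Mx.\tag{2}$$

## 4 The BadLS Attack Model

Section 4.1 characterizes $W_k$ for symmetric filters, and Section 4.2 describes its shape. Section 4.3 treats arbitrary filters.

### 4.1 Reach Every Model with One Trigger

Let $K=-K$ have nonempty interior, and let $\|\cdot\|_K$ be the norm with unit ball $K$.

**Definition 3 (Distortion body).** Define a norm $N$ and a convex set $\mathcal U$ by
$$N(u)^2=\frac1k\|u\|_K^2+g^\top Mg,\qquad \mathcal U=\{u\in\mathbb R^{d+1}:N(u)^2\le r_0(u)\}.$$

**Theorem 2.** *We have $W_k=\{w_0+Mg:u\in\mathcal U\}$, so $W_k$ is convex. For nonzero $u\in\mathcal U$, the model $w_0+Mg$ is produced by $k$ copies of the trigger*
$$z=u/t,\qquad t=\sqrt{k\,(r_0(u)-g^\top Mg)}.$$

*Proof.* Take any attack, and let $u$ be its gradient distortion at $w(P)$. Symmetry of $K$, Cauchy–Schwarz and (1) give
$$\|u\|_K^2\le\Big(\sum_j|r_j|\Big)^2\le k\sum_jr_j^2=k\,(r_0(u)-g^\top Mg).$$
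Hence $u\in\mathcal U$, and $w(P)=w_0+Mg$ by Lemma 1.

Conversely, let $u\in\mathcal U$ be nonzero and put $w=w_0+Mg$. Then $t\ge\|u\|_K>0$, so $z\in K$. The residual of $z$ at $w$ is $(r_0(u)-g^\top Mg)/t=t/k$. Thus $k$ copies of $z$ have gradient distortion $tz=u$, and Lemma 1 shows that they produce $w$. The point $u=0$ corresponds to the empty attack. ∎

Theorem 2 has two immediate uses.

1. **Attack design.** Optimize over the distortion $u$, and recover the trigger afterwards by rescaling.
2. **Exact certification.** A property survives every attack exactly when it holds on $W_k$.

For comparison, take $d=1$, $\Lambda=0$, $K=[-1,1]^2$ and $n$ clean copies of $(1,0)$. Theorem 2 gives $|g|\le k$, so the clean loss $nw^2$ never exceeds $k^2/n$. The relaxation of [6] gives $\min_w\{nw^2+k(1+|w|)^2\}=k$, which is larger by a factor $n/k$.

**Lemma 3 (Exact cost of a target).** *Let $K=\{\|x\|\le1,\ |y|\le B\}$ for any norm and any $B>0$. For $w\ne w_0$, put $g=A(w-w_0)$ and $s=\langle g,w\rangle$. The least number of triggers that produces $w$ is $\lceil k^*\rceil$, where*
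$$k^*=\begin{cases}\|g\|^2/(B\|g\|-s)&\text{if }2s\le B\|g\|,\\ 4s/B^2&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix A.1. ∎

### 4.2 Compare the Distortion Body with a Ball

The body $\mathcal U$ need not be centrally symmetric, which obstructs the usual rounding methods. It is, however, within a constant factor of a symmetric body.

**Lemma 4.** *Let $u^*$ maximize $r_0$ on $\{N\le1\}$. Put $a=r_0(u^*)$, $\bar u=au^*/2$ and $\mathcal B=\{N\le a\}$. Then*
$$\bar u+\tfrac19\mathcal B\ \subseteq\ \mathcal U\ \subseteq\ \bar u+\tfrac32\mathcal B .$$

*Proof.* See Appendix A.2. ∎

### 4.3 Attack Any Filter with Two Triggers

Without symmetry, triggers whose residuals have opposite signs cannot always be merged. One trigger of each sign is enough.

**Lemma 5.** *For every filter and every convex $F$, some optimal attack consists of $k_1$ copies of one trigger and $k_2$ copies of another, where $k_1,k_2\ge0$ are integers and $k_1+k_2\le k$.*

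*Proof.* See Appendix A.3. ∎

## 5 Identify the Complexity of Optimal Poisoning

We now apply Section 4 to prove the entries of Table 1.

### 5.1 Construct the Optimal Targeted Attack

**Theorem 6.**

*(a) For a centered filter, the optimal targeted attack is given by the convex program*
$$\max_u\ \langle c,Mg\rangle\quad\text{subject to}\quad\tfrac1k\,u^\top Q_iu+g^\top Mg\le r_0(u)\quad(i\le m),$$
*and is found in polynomial time.*

*(b) For the unit box and $k=1$, the targeted attack is solvable in polynomial time.*

*(c) For the unit box and $k=2$, it is NP-hard to compute the least reachable prediction at a test point within additive error $1/n^2$. This holds with $\Lambda=0$ and with the clean data and the test point inside the box.*

*Proof.* See Appendix B.1. ∎

The hardness in (c) comes from cooperation between the triggers. The first tilts the model so that the second acquires a residual of the sign the attacker needs. Finding the best tilt is a Max-Cut problem.

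### 5.2 Construct the Optimal Indiscriminate Attack

**Theorem 7.** *Fix $p$. For $p$-quadric filters, every linear or convex quadratic $F$ can be maximized over $W_k$ in polynomial time. If $K=-K$ and $K$ has nonempty interior, the same holds for every quadratic $F$.*

*Proof.* See Appendix B.2. ∎

The dimension and the budget are both part of the input. Taking $F=\|w-w_0\|_2^2$ gives the most detectable insertion when the trained model is released with isotropic Gaussian noise. This is the end-of-training analogue of the Max GradDistWarp Trigger of [1].

When the number of constraints grows, we obtain an approximation. Let $F_{\max}$ and $F_{\min}$ be the extremes of $F$ on $W_k$.

**Theorem 8.** *For a centered filter with $m$ constraints and a convex quadratic $F$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, an attack $P$ with*
$$F(w(P))-F_{\min}\ \ge\ \frac{F_{\max}-F_{\min}}{O(\log 3m)} .$$
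*In particular, $F(w(P))\ge F_{\max}/O(\log 3m)$ when $F\ge0$.*

*Proof.* See Appendix B.3. ∎

The next result shows that some power of the logarithm is necessary, and that the unit box is harder still.

**Theorem 9.** *Let $k=1$ and $\Lambda=0$, let $F$ be a validation mean squared error, and let all clean and validation data lie in the filter.*

*(a) For the centered box $[-1,1]^{d+1}$ and for the unit box, approximating $F_{\max}$ within any constant factor is NP-hard.*

*(b) Assume that NP has no quasi-polynomial-time algorithms. For some $\gamma>0$, no polynomial-time algorithm achieves factor $(\log d)^\gamma$ on the centered box. For every $\epsilon>0$, none achieves factor $2^{(\log d)^{1-\epsilon}}$ on the unit box.*

*Proof.* See Appendix B.4. ∎

### 5.3 Compare with the Hinge Loss

Our algorithms depend on the square loss, and convexity of the learner alone does not suffice. Consider the linear support vector machine, the learner attacked in [2], here without an intercept. It minimizes
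$$\tfrac\lambda2\|w\|_2^2+\sum_i(1-y_i\langle x_i,w\rangle)_+,\qquad y_i=\pm1 .$$

**Theorem 10.** *Let all feature vectors lie in the Euclidean unit ball. It is NP-hard to decide whether one trigger can increase the support vector machine's score at a given test point.*

*Proof.* See Appendix B.5. ∎

## 6 Conclusion

Comparing the risk and gradient distortions of inserted examples gives an exact convex description of what poisoning can do to least squares under a symmetric filter. Together with the two-trigger lemma and our reductions, it separates the polynomial from the NP-hard cases in every cell of Table 1. In particular, the standard model of [5] admits no efficient exact attack or certificate unless P = NP.

The results assume a filter fixed before the attack and a learner that trains to convergence. The algorithm of Theorem 7 has a large exponent and is not intended for practice. We have not determined the optimal power of $\log d$ for the centered box.

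## Appendix A. Proof Details for Section 4

### A.1 Proof of Lemma 3

Here $\|u\|_K=\max(\|g\|,|h|/B)$. By Theorem 2, $w$ is reachable exactly when $\|u\|_K^2\le k(h-s)$ for some $h$. Given the value $t=\|u\|_K\ge\|g\|$, the best choice is $h=Bt$.

So $w$ is reachable exactly when $k$ is at least the minimum of $t^2/(Bt-s)$ over $t\ge\|g\|$ with $Bt>s$. The derivative of this function has the sign of $Bt-2s$. The minimum is therefore attained at $t=\max(\|g\|,2s/B)$, where it equals $k^*$. ∎

### A.2 Proof of Lemma 4

Since $r_0\ne0$, we have $a>0$, and $|r_0(u)|\le aN(u)$ for all $u$. If $u\in\mathcal U$, then $N(u)^2\le aN(u)$. Hence $N(u)\le a$ and $N(u-\bar u)\le3a/2$.

Now let $u=\bar u+s/9$ with $N(s)\le a$. Then
$$N(u)^2\le\big(\tfrac12+\tfrac19\big)^2a^2=\tfrac{121}{324}a^2<\tfrac{126}{324}a^2=\big(\tfrac12-\tfrac19\big)a^2\le r_0(u).\qquad∎$$

### A.3 Proof of Lemma 5

An optimal attack exists by compactness. Let $w$ be its model and $r_j$ its residuals. Let $J_1$ and $J_2$ index the positive and negative residuals. Triggers with zero residual contribute no gradient and can be dropped.

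For a nonempty group $J_i$, put
$$t_i=\sum_{j\in J_i}r_j,\qquad \bar z_i=\frac1{t_i}\sum_{j\in J_i}r_jz_j,\qquad \kappa_i=\frac{t_i^2}{\sum_{j\in J_i}r_j^2}.$$
Then $\bar z_i\in K$ by convexity, and $0<\kappa_i\le|J_i|$ by Cauchy–Schwarz. For an empty group put $\kappa_i=0$.

The residual of $\bar z_i$ at $w$ is $t_i/\kappa_i$. With multiplicity $\kappa_i$, it therefore has the same gradient distortion as its whole group. So these two weighted triggers also produce $w$.

It remains to make the multiplicities integral. Absorb the second weighted trigger into the clean data and apply (2) to the first. As $\kappa_1$ runs from $0$ to $|J_1|$, the model moves monotonically along a line segment. Since $F$ is convex, we can move $\kappa_1$ to $0$ or to $|J_1|$ without decreasing $F$. We then do the same with $\kappa_2$. ∎

## Appendix B. Proof Details for Section 5

### B.1 Proof of Theorem 6

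**Part (a).** We have $\|u\|_K^2=\max_iu^\top Q_iu$, so the feasible set of the program is $\mathcal U$. By Lemma 4, it lies between two Euclidean balls whose radii have polynomial bit length. The ellipsoid method finds a feasible $\varepsilon$-optimal $u$, and Theorem 2 converts it into an attack.

**Part (b).** For $\sigma=\pm1$, consider the convex set
$$C_\sigma=\{(u,t):t\ge0,\ u\in\sigma tK,\ t^2+g^\top Mg\le r_0(u)\}.$$
For $u=\sigma tz$ with $t>0$, the last constraint says $t\le\sigma r_0(z)/(1+x^\top Mx)$. By (2), the points $w_0+Mg$ arising from $C_1\cup C_{-1}$ form the union of the segments from $w_0$ to $w(\{z\})$, over $z\in K$.

A linear function has the same maximum on this union as on $W_1$. Each $C_\sigma$ is a polyhedron cut by one convex quadratic inequality. Bisection on the objective and convex quadratic programming therefore solve the problem.

**Part (c).** Take a simple graph on $\nu\ge2$ vertices, with maximum cut $\mathrm{MC}$. Let $\mathcal A$ consist of the vectors $e_i$ for vertices $i$ and $e_i-e_j$ for edges $ij$. Put $S=\sum_{b\in\mathcal A}bb^\top\succeq I$. Then
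$$T:=\max_{s\in[-1,1]^\nu}s^\top Ss=\nu+4\,\mathrm{MC}\le2\nu^2.\tag{3}$$

*Instance.* Write the non-constant features as $(\tau,\frac12\mathbf 1+\xi)$, with $\tau\in[0,1]$ and $\xi\in[-\frac12,\frac12]^\nu$. Least squares with an intercept is equivalent to least squares on $\phi=(\tau,1-\tau,\xi)$.

Let $C=40\nu^4$. For each $b\in\mathcal A$, each $\tau\in\{0,1\}$ and each sign, take $C$ clean examples with $\xi=\pm S^{-1}b/4$ and label $0$. They lie in the box because $\|S^{-1}b\|_2\le\sqrt2$. Then $n=4C|\mathcal A|\ge8C$, $w_0=0$, and
$$M=\mathrm{diag}(2/n,\ 2/n,\ 4S/C).$$
The test point is $\tau=1$, $\xi=0$.

For two triggers, put $\Gamma_{ij}=\phi_i^\top M\phi_j$. This matrix is positive semidefinite, and (3) gives $|\Gamma_{ij}|\le\theta:=(T+\frac14)/C$. By Lemma 1, the residuals are $r=(I+\Gamma)^{-1}y$, where $y=(y_1,y_2)$. The test prediction is $-2Z/n$, where $Z=-(r_1\tau_1+r_2\tau_2)$.

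*Upper bound.* With at most one trigger, the residual is nonnegative, so $Z\le0$. With two triggers, $y\ge0$, and $y^\top r>0$ unless $y=r=0$. Hence at most one residual is negative, say $r_2$. Since $\det(I+\Gamma)\ge1$,
$$r_2=\frac{(1+\Gamma_{11})y_2-\Gamma_{12}y_1}{\det(I+\Gamma)}\ge-\theta .$$
Thus $CZ\le T+\frac14$ for every attack.

*Lower bound.* Let $s$ attain (3). Choose $\xi_1=\xi_2=s/2$, $(\tau_1,y_1)=(0,1)$ and $(\tau_2,y_2)=(1,0)$. Then $\Gamma_{12}=T/C$, and
$$CZ=\frac T{\det(I+\Gamma)}\ge\frac T{(1+\theta)^2}\ge T-2\theta T\ge T-\tfrac14 .$$

An error of $1/n^2$ in the prediction changes $CZ$ by at most $1/16$. Rounding therefore recovers $T$, and hence $\mathrm{MC}$. ∎

### B.2 Proof of Theorem 7

By Lemma 5, it suffices to try the $O(k^2)$ pairs $(k_1,k_2)$. In the symmetric case, Theorem 2 shows that the pair $(k,0)$ suffices for any $F$.

Write $K=\{z:q_i(z)\le0,\ i\le p\}$ and $F(w_0+\Delta)=F(w_0)+\langle c,\Delta\rangle+\Delta^\top H\Delta$. Let $t_j$ stand for $k_j$ times the residual of trigger $z_j$, so that $\Delta=M(t_1x_1+t_2x_2)$. By Lemma 1, an attack with these multiplicities has value at least $\theta$ exactly when the following system has a real solution:
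$$t_j=k_j\Big(r_0(z_j)-\sum_{l=1}^2t_l\,x_j^\top Mx_l\Big),\qquad q_i(z_j)+s_{ij}^2=0\qquad(j\le2,\ i\le p),$$
$$F(w_0)+\sum_jt_j\,c^\top Mx_j+\sum_{j,l}t_jt_l\,x_j^\top MHMx_l=\theta+s_0^2 .$$
The unknowns are $z_j$, $t_j$, $s_{ij}$ and $s_0$.

Each equation has degree at most three in the quantities
$$t_j,\quad r_0(z_j),\quad c^\top Mx_j,\quad x_j^\top Mx_l,\quad x_j^\top MHMx_l,\quad q_i(z_j)+s_{ij}^2,\quad s_0^2 .$$
There are $2p+13$ of these, and each has degree at most two in the unknowns. The sum of the squared equations thus has the form $\psi(Q(X))$, with $\deg\psi\le6$ and a fixed number of components in $Q$. After clearing denominators, Fact A decides solvability and returns a solution in polynomial time.

Comparing the learner's objective at $w(P)$ and at $w_0$ gives $\Delta^\top A\Delta\le k\max_Kr_0^2$. So $|F|$ has a bound of polynomial bit length on $W_k$, and bisection on $\theta$ finishes the proof. ∎

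### B.3 Proof of Theorem 8

Use the notation of Lemma 4. At $u=\bar u+s$, write
$$F(w_0+Mg)=\bar F+L(s)+s^\top Hs,$$
with $L$ linear and $H\succeq0$. Let $L^*$ and $H^*$ be the maxima of $L(s)$ and $s^\top Hs$ on $\mathcal B$. Convex programming gives $u^*$ and a point $s_1\in\mathcal B$ with $L(s_1)=L^*$.

*The quadratic term.* We follow [17]. We have $\mathcal B=\{s:s^\top\tilde Q_is\le1,\ i\le m\}$, where
$$\tilde Q_i=\big(Q_i/k+\mathrm{diag}(M,0)\big)/a^2 .$$
Maximize $\mathrm{tr}(HX)$ over $X\succeq0$ subject to $\mathrm{tr}(\tilde Q_iX)\le1$ for all $i$. The optimum is at least $H^*$. Factor the optimizer as $X=ZZ^\top$ with $Z^\top HZ$ diagonal. For a uniformly random sign vector $\sigma$, the point $s=Z\sigma$ then always satisfies $s^\top Hs=\mathrm{tr}(HX)$.

Put $E=\tilde Q_i^{1/2}Z$, so $\|E\|_F\le1$. Let $\zeta$ be a standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$,
$$\mathbb E\,e^{\|E\sigma\|^2/4}=\mathbb E\,e^{\langle\zeta,E\sigma\rangle/\sqrt2}\le\mathbb E\,e^{\|E^\top\zeta\|^2/4}=\det\big(I-\tfrac12EE^\top\big)^{-1/2}\le\sqrt2 .$$
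Let $\alpha=4\ln(3m)$. By Markov's inequality and a union bound, all $i$ satisfy $s^\top\tilde Q_is\le\alpha$ with probability at least $1-\sqrt2/3>1/2$. In that event $s_2=\pm s/\sqrt\alpha$ lies in $\mathcal B$ and has $s_2^\top Hs_2\ge H^*/\alpha$. Choose its sign so that $L(s_2)\ge0$.

*The attack.* By Lemma 4 and Theorem 2, both $\bar u+s_1/9$ and $\bar u+s_2/9$ are realized by attacks. The better one has value $\bar F+G$, where
$$G\ge\max\{L^*/9,\ H^*/(81\alpha)\}.$$
The outer inclusion of Lemma 4 gives
$$F_{\max}-\bar F\le\tfrac32L^*+\tfrac94H^*\le200\,\alpha G .$$
Since $\bar F\ge F_{\min}$, we conclude that $\bar F+G-F_{\min}\ge(F_{\max}-F_{\min})/(200\alpha)$.

The inequality in Appendix A.2 has constant slack. Solving the convex programs to a small relative error therefore preserves feasibility and changes only the constant. ∎

### B.4 Proof of Theorem 9

**Step 1: a convex quadratic from Label Cover.** Take an instance from Fact B, with left vertices $i$ and right vertices $j$. For a family $f=(f_i)$ of vectors in $\mathbb R^R$, define
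$$(Gf)(j,b)=\mathop{\mathbb E}_{e=(i,j)}\ \sum_{a:\pi_e(a)=b}f_i(a),\qquad q(f)=\mathop{\mathbb E}_j\sum_b(Gf)(j,b)^2 .$$
The first expectation is over the edges at $j$. The matrix $G$ has entries in $[0,1]$.

If $f$ indicates the left labels of a labeling that satisfies every edge, then $q(f)=1$. In general,
$$q(f)\le\mathrm{val}\cdot\max_i\|f_i\|_1^2.\tag{4}$$
To see this, note that the convex function $q$ attains its maximum over a product of unit $\ell_1$ balls at a point with $f_i=\pm e_{a(i)}$. Removing the signs does not decrease $q$. Each $(Gf)(j,\cdot)$ is then a probability vector, whose squared norm is at most its largest entry. Labeling each $j$ by the position of that entry gives $q(f)\le\mathrm{val}$.

**Step 2: embedding in a box.** Let $d$ count the non-constant features, let $X$ be their box, and put $\rho=1/(2R)$. We define a center $\mu$, an orthogonal projection $\Pi$, and a linear map $\Phi$ with $\Phi\Pi=\Phi$. Writing $\xi=x-\mu$ and $\delta=\|(I-\Pi)\xi\|_2$, they will have two properties.

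- **(E1)** The indicator of any left labeling equals $\Phi\xi$ for some $x\in X$ with $\delta=0$.
- **(E2)** Every $x\in X$ satisfies $\max_i\|(\Phi\xi)_i\|_1\le1+\sqrt{2R}\,\delta$.

*Centered box.* Index the coordinates by $(i,s)$ with $s\in\{\pm1\}^R$. Put
$$\mu=0,\qquad(\Phi\xi)_i=2^{-R}\sum_s\xi_{i,s}\,s,\qquad(\Pi\xi)_{i,s}=\langle s,(\Phi\xi)_i\rangle .$$
Thus $\Pi$ projects each block onto the linear functions of $s$. The point $x_{i,s}=s_{a(i)}$ gives (E1). For (E2), we have $\|(\Phi\xi)_i\|_1=\max_s(\Pi\xi)_{i,s}\le1+\delta$.

*Unit box.* Index the coordinates by $(i,a,\pm)$. Put $\mu=\rho\mathbf 1$ and $(\Phi\xi)_i(a)=\xi_{i,a,+}-\xi_{i,a,-}$. Let $\Pi$ subtract from each block $i$ its mean. The indicator of the coordinates $(i,a(i),+)$ gives (E1). For (E2), the norm $\|(\Phi\xi)_i\|_1$ is at most the sum of block $i$ of $x$. That sum is $1$ plus the sum of block $i$ of $\xi$, so it is at most $1+\sqrt{2R}\,\delta$.

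**Step 3: the data.** All labels are zero. For each $l\le d$, the clean set has $2R^2d$ copies of each of $\mu\pm\rho\Pi e_l$, and one copy of each of $\mu\pm\rho(I-\Pi)e_l$. Its mean is $\mu$ and its size is $n\ge4R^2d^2$. Its scatter matrix about $\mu$ has inverse
$$\Pi/d+2R^2(I-\Pi).$$
The validation set consists of the points $\mu\pm\rho v$, where $v$ ranges over the rows of $G\Phi$. The entries of $\Pi$, $I-\Pi$ and $G\Phi$ lie in $[-1,1]$, so all these points lie in $X$.

Let $\iota=1$ for the unit box, which has an intercept, and $\iota=0$ for the centered box. By (2), a trigger $(\mu+\xi,y)$ produces the predictor $x'\mapsto\beta+\langle w,x'-\mu\rangle$, where
$$\beta=\frac{\iota y}{nD},\qquad \Phi w=\frac{y\,\Phi\xi}{dD},\qquad D=1+\frac\iota n+\frac{\|\Pi\xi\|_2^2}d+2R^2\delta^2 .$$
The validation error is $F=\beta^2+\rho^2q(\Phi w)/R$. Therefore
$$4R^3d^2F=\frac{y^2\,(q(\Phi\xi)+\eta)}{D^2},\qquad \eta=\frac{4\iota R^3d^2}{n^2}\le\frac1R\le\mathrm{val}.\tag{5}$$

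**Step 4: the gap.** If $\mathrm{val}=1$, take the point from (E1) with $y=1$. Then $D\le3$, so (5) is at least $1/9$.

For an arbitrary trigger, put $\tau=\sqrt{2R}\,\delta$, so that $D\ge1+\tau^2$. By (4) and (E2), the expression (5) is at most
$$\mathrm{val}\cdot\frac{(1+\tau)^2+1}{(1+\tau^2)^2}\le3\,\mathrm{val}.$$
The empty attack has $F=0$. Satisfiable and unsatisfiable formulas are thus separated by a factor $2^{c_0\ell}/27$. Taking $\ell$ to be a large constant proves (a).

For (b) on the centered box, take $\ell=\lfloor\log_7\log_2\nu\rfloor$. Then $2^R\le\nu$, and the instance has size $\nu^{O(\log\log\nu)}$. The gap is $(\log\nu)^{\Omega(1)}$, which exceeds $(\log d)^\gamma$ for some fixed $\gamma>0$.

On the unit box, take $\ell=\lceil\log\nu\rceil^t$ for a constant $t$. The instance has size $2^{O((\log\nu)^{t+1})}$, and the gap is $2^{\Omega((\log d)^{t/(t+1)})}$. Choosing $t>1/\epsilon$ completes the proof. ∎

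### B.5 Proof of Theorem 10

We reduce from deciding whether a simple graph on $\nu$ vertices has $\mathrm{MC}\ge\kappa$, where $\kappa\ge1$. Put $T'=1+\nu+4\,\mathrm{MC}$. Choose a rational $\theta>0$ with
$$1+\nu+4(\kappa-1)\le\theta^2<1+\nu+4\kappa .$$

**Step 1: a sum of hinges.** Let $\omega$ have a coordinate $s$, a coordinate $\omega_i$ for each vertex, and a coordinate $\omega_{ij}$ for each edge. Define
$$V(\omega)=\sum_i\big[(\omega_i-s)_++(-\omega_i-s)_+\big]+\sum_{ij}|\omega_{ij}-\omega_i+\omega_j|,$$
$$\Psi(\omega)=\theta s_++(\nu+1)V(\omega).$$

Form $\omega'$ by replacing $s$ with $s_+$, clamping each $\omega_i$ to $[-s_+,s_+]$, and setting $\omega'_{ij}=\omega'_i-\omega'_j$. By (3), $\|\omega'\|_2\le\sqrt{T'}\,s_+$.

The change in $s$ is at most the first sum in $V$. The change in $\omega_i$ is at most the $i$th term of that sum, and it affects at most $\nu-1$ edges. Hence $\|\omega-\omega'\|_1\le(\nu+1)V(\omega)$, and so
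$$\|\omega\|_2\le\sqrt{T'}\,s_++(\nu+1)V(\omega).$$

It follows that $\Psi(\omega)\ge\|\omega\|_2$ whenever $s\le0$ or $\mathrm{MC}<\kappa$. If $\mathrm{MC}\ge\kappa$, a maximum cut gives a unit vector $\omega^*$ with $V(\omega^*)=0$ and $\Psi(\omega^*)=\theta/\sqrt{T'}<1$.

**Step 2: the data.** Split the terms of $\Psi$ to write $\Psi(\omega)=\sum_{l=1}^J\langle v_l,\omega\rangle_+$, with $\|v_l\|_2\le\frac12$ and $J$ polynomial in $\nu$. The clean examples are $(\frac12,-v_l)$ for $l\le J$, together with $J+4$ copies of $(\frac12,0)$. All have label $+1$. Set $\lambda=(J+2)/4$. The test point is the basis vector of the coordinate $s$.

Write $w=(2+2\delta,\omega)$ and $w^\circ=(2,0)$, and let $\mathcal R$ be the clean objective. Then
$$\mathcal R(w)-\mathcal R(w^\circ)=\tfrac\lambda2\|w-w^\circ\|_2^2+(J+2)\delta+(J+4)(-\delta)_++\sum_l(\langle v_l,\omega\rangle-\delta)_+ .$$
The last sum is at least $\Psi(\omega)-J\delta_+$, so
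$$\mathcal R(w)-\mathcal R(w^\circ)\ge\tfrac\lambda2\|w-w^\circ\|_2^2+2|\delta|+\Psi(\omega).$$
The clean model is therefore $w^\circ$, and its test score is $0$.

**Step 3: the trigger.** A trigger adds a $1$-Lipschitz function to the objective, and $\|w-w^\circ\|_2\le2|\delta|+\|\omega\|_2$. Any poisoned minimizer other than $w^\circ$ must therefore satisfy $\Psi(\omega)<\|\omega\|_2$. By Step 1, this forces $s>0$ and $\mathrm{MC}\ge\kappa$.

Conversely, suppose $\mathrm{MC}\ge\kappa$, and insert $(0,\omega^*)$ with label $+1$. For small $t>0$, the poisoned objective at $(2,t\omega^*)$ minus its value at $w^\circ$ is
$$\tfrac\lambda2t^2-t\,(1-\Psi(\omega^*))<0 .$$
So the minimizer moves, and its test score $s$ is positive. The score can therefore be increased exactly when $\mathrm{MC}\ge\kappa$. ∎
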